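\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\one}{\mathbf 1}
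\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Hodge allocation in large populations]
{Hodge allocation in large populations with logit weights: an Aumann--Shapley formula through tipping points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the large population limit of the Hodge theoretic reward allocation of Stern--Tettenhorst and Lim for a class of interacting players. The players have bounded types in a space of fixed finite dimension, and the coalition graph carries the logit weights of a smooth mean field potential. The potential must satisfy a nondegeneracy condition, which we prove to be open and dense.

For $C^1$ vector measure games, and for initial and terminal coalitions away from the basin boundaries of the logit dynamic, the rescaled reward of each player converges to a line integral of her marginal contribution. The Aumann--Shapley diagonal is replaced by an explicit route made of orbits of the dynamic, which passes through saddle points selected by a minimum spanning tree. Under the same condition on the potential, in every game and at every coalition, a player's reward is bounded by a constant times her largest absolute marginal contribution, uniformly in the size of the population.

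Examples show that the limit can give almost all of a glove market to its abundant side, can jump as the weights vary, and can be negative in a monotone game.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $[N]=\{1,\dots,N\}$ be a set of players. A \emph{cooperative game} is a function $v:2^{[N]}\to\R$ with $v(\emptyset)=0$, and
\[
\partial_i v(S):=v(S\cup i)-v(S\setminus i)
\]
is the marginal contribution of player $i$. Write $S\sim T$ when two coalitions differ by one player, and give the edges of this hypercube graph weights $\la(S,T)=\la(T,S)>0$. The associated Markov chain moves from $S$ to $T\sim S$ with probability $\la(S,T)/\la(S)$, where $\la(S)=\sum_{T\sim S}\la(S,T)$.

An \emph{edge flow} is a function $f(S,T)=-f(T,S)$ on adjacent pairs. Examples are the gradient $\dd v(S,T)=v(T)-v(S)$ and the flow $\dd_i v$, which equals $\dd v$ on the edges where $i$ moves and vanishes on the others. Let $V^S_f(T)$ be the expected sum of $f$ along the chain started at $S$ and stopped when it first reaches $T$. The \emph{Hodge allocation} to player $i$ is $V_i^S(T):=V^S_{\dd_i v}(T)$, and we write $V_i:=V_i^\emptyset$. The name comes from the following result, valid on any finite connected graph.

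\begin{theorem}[Lim \cite{Lim1}]\label{thm:lim}
We have $V_f^S(T)=u(T)-u(S)$, where $u$ is any solution of Poisson's equation $\dd^*\dd u=\dd^*f$, that is, of
\begin{equation}\label{poisson}
\sum_{T\sim S}\la(S,T)\big[u(T)-u(S)-f(S,T)\big]=0\quad\text{for all }S.
\end{equation}
\end{theorem}

Thus $V_i$ is the component game of Stern and Tettenhorst \cite{ST}. They proved that for constant weights $V_i([N])$ is the Shapley value $\phi_i(v)$ of \cite{Sh}, and they proposed nonconstant weights as a model of the players' willingness to cooperate. Lim \cite{Lim2,Lim3} characterized the unweighted allocation at all coalitions by axioms, and extended the path integral to more general networks. These results leave open what the weights actually do to the rewards. For large $N$ this cannot be read off from either description, since \eqref{poisson} has $2^N$ unknowns and the chain must find one state among $2^N$.

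For the Shapley value, large populations are understood through the diagonal formula of Aumann and Shapley \cite{AS}; see also Kannai \cite{Ka}. Give each player $j$ a \emph{type} $a_j$ in the closed unit ball $\B$ of $\R^k$, and put
\[
Y(S):=\frac1N\sum_{j\in S}a_j .
\]
A game $v=g\circ Y$ with $g(0)=0$ is a \emph{vector measure game}. If $g$ is $C^1$, $Y([N])\to\bar a$ and $a_i\to a$, then
\begin{equation}\label{diagonal}
N\phi_i(v)\longrightarrow\int_0^1 a\cdot\nabla g(t\bar a)\,dt .
\end{equation}
Only the coalitions that resemble the whole population matter. Neyman \cite{Ne} showed that all continuous values of nonatomic games share this property. Integrals along other paths appear when symmetry is relaxed, as in Haimanko \cite{Ha} and Friedman \cite{Fr}. There the path is a parameter of the allocation rule.

Our goal is to find the counterpart of \eqref{diagonal} for the Hodge allocation. We take the weights generated by the logit choice rule of Blume \cite{Bl} when the players interact through a smooth function of $Y(S)$. In the limit the population then follows an ordinary differential equation, which may have many stable equilibria separated by tipping points. Theorem \ref{main} shows, for a generic interaction and for $S,T$ away from the basin boundaries, that $NV_i^S(T)$ converges to a line integral along a route determined by this equation. The route descends from $S$ to an equilibrium, passes from one equilibrium to the next over the lowest available saddles, and climbs to $T$ against the flow. So the path is now an outcome of the players' behavior. The theorem concerns individual players, covers partial coalitions, allows all types to be different, and puts no bound on the strength of the interaction. We know of no earlier limit theorem for the weighted Hodge allocation.

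The closest mathematical work is on metastability. It is a principle of Freidlin and Wentzell \cite{FW} that a reversible system climbs to a saddle along a reversed orbit, and minimum spanning trees of energy landscapes are used by Cameron \cite{Ca}. Bovier, Eckhoff, Gayrard and Klein \cite{BEGK} studied transition times for mean field chains in a space of fixed dimension. With distinct types there is in general no reduction to such a chain. Bianchi, Bovier and Ioffe \cite{BBI1,BBI2} overcame this obstacle for the random field Curie--Weiss model, and obtained sharp capacities and mean transition times. We need capacities only up to a power of $N$. On the other hand, we must identify the \emph{signed} current on the edges of one player, with an error $o(1)$, along the whole transition and for prescribed microscopic endpoints. For this we combine the reactive paths of transition path theory \cite{MSV,CV} with the removal of that player, in the manner of the cavity method \cite{Ta}.

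Section \ref{sec:main} constructs the route and states the main theorem. Section \ref{sec:proof} proves it, and Section \ref{sec:ex} works out examples.

\section{Logit weights, the route between two coalitions, and the limit of the allocation}\label{sec:main}

The dimension $k$ is fixed. The types $a_1,\dots,a_N\in\B$ may depend on $N$. We assume throughout that their empirical distribution $\mu_N$ converges weakly to a measure $\mu$ whose support spans $\R^k$, and we set $\bar a=\int a\,d\mu$. The closed ball with center $y$ and radius $r$ is denoted by $B(y,r)$.

\subsection{Logit weights and their limiting dynamic}

Fix a \emph{potential} $U\in C^\infty(\B)$, and extend it to $\R^k$ with compact support. The \emph{logit weights} are
\begin{equation}\label{weights}
\la(S,T):=\frac{\pi(S)\pi(T)}{\pi(S)+\pi(T)},\qquad \pi(S):=e^{NU(Y(S))}.
\end{equation}
To interpret them, let each player $j$ revise her membership at the rings of a Poisson clock of rate one, and choose to be a member with probability
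\begin{equation}\label{pj}
p_j(S):=\frac{\pi(S\cup j)}{\pi(S\cup j)+\pi(S\setminus j)}=q\big(a_j,Y(S)\big)+O(1/N).
\end{equation}
Here $q(a,y):=\sigma(a\cdot\nabla U(y))$ and $\sigma(t):=1/(1+e^{-t})$. The resulting process $(X_t)$ has jump rates $\la(S,T)/\pi(S)$, so its jump chain is the chain of Section 1. The \emph{logit dynamic} for the population, together with the membership probability $\xi$ of a player of type $a$, is
\begin{equation}\label{flow}
\dot y=b(y):=\int a'\,q(a',y)\,d\mu(a')-y,\qquad \dot\xi=q(a,y)-\xi .
\end{equation}
An \emph{orbit} is a solution of the first equation, and an \emph{equilibrium} is a zero of $b$.

The dynamic has a well known Lyapunov function (cf.\ \cite{HS}). Put
\[
\La(p):=\int\log(1+e^{a\cdot p})\,d\mu(a),\quad
\La^*(y):=\sup_p\,[p\cdot y-\La(p)],\quad W:=\La^*-U .
\]
The function $W$ is lower semicontinuous and equals $+\infty$ outside $\B$. The Hessian $\La''$ is positive definite, so $\nabla\La$ is a diffeomorphism onto the interior $\cO$ of the convex set $\{\La^*<\infty\}$, with inverse $\nabla\La^*$ \cite[Theorem 26.5]{Ro}. Since $b(y)=\nabla\La(\nabla U(y))-y$, the equilibria are the critical points of $W$ in $\cO$, and they form a compact set.

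At an equilibrium $z$ we have $Db(z)=-\La''(\nabla U(z))\,W''(z)$. Hence there are linear coordinates $w=(w_1,\dots,w_k)$, which we call \emph{adapted}, in which
\begin{equation}\label{adapted}
Db(z)=-W''(z)=\operatorname{diag}(\kappa_1,\dots,\kappa_k).
\end{equation}
A nondegenerate equilibrium is \emph{stable} if all $\kappa_l$ are negative, and is a \emph{saddle} if exactly one, say $\kappa_1$, is positive. Two orbits leave a saddle, in opposite directions tangent to the $w_1$-axis. We call them its \emph{branches}. The potential $U$ is \emph{regular} if
\begin{itemize}
\item[(R1)] the critical points of $W$ are nondegenerate and have distinct values;
\item[(R2)] both branches of every saddle converge to stable equilibria.
\end{itemize}
For regular $U$, let $\cM$ be the multigraph whose vertices are the stable equilibria and whose edges are the saddles. A saddle $z$ joins the limits of its branches and has cost $W(z)$.

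A subscript $N$, as in $\La_N,b_N,W_N$, means that $\mu$ is replaced by $\mu_N$. These functions converge with all derivatives, locally uniformly on $\R^k$ for $\La_N,b_N$ and on $\cO$ for $W_N$. Under (R1) and for large $N$, the zeros of $b_N$ are therefore points $z_N\to z$, one for each equilibrium $z$. If $\delta_N(y)$ is the distance from $y$ to the nearest of them, then $c\,\delta_N\le|b_N|\le C\delta_N$. Here and below $N$ is large, and $c,C>0$ denote constants independent of $N$.

Since $W$ is singular on $\partial\cO$, we first record a smooth substitute for it.

\begin{lemma}\label{landscape}
Assume {\rm(R1)}.

{\rm(i)} There are smooth functions $\tW_N$ on $\R^k$, tending to $+\infty$ at infinity, locally bounded in $C^2$ uniformly in $N$, and equal to $W_N$ near the equilibria, such that
\[
\nabla\tW_N\cdot b_N\le-c\min(\delta_N^2,1).
\]
The same holds without subscripts. In particular every orbit converges to an equilibrium.

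{\rm(ii)} If $W(y_0)<\infty$ and $y_0$ is not an equilibrium, then $W$ strictly decreases along the orbit of $y_0$.

{\rm(iii)} Assume also {\rm(R2)}. Two stable equilibria in $\{\tW<\ell\}$ lie in the same component of this set if and only if they are joined in $\cM$ by edges of cost less than $\ell$. In particular $\cM$ is connected.
\end{lemma}

\begin{proof}
(i) The maps $y\mapsto y+b_N(y)$ and $y\mapsto y+b(y)$ take values in the interior of a fixed compact convex set $K_0\subset\cO$. By mollifying a distance function, choose a smooth convex $\rho\ge0$ whose zero set contains $K_0$ and is compact in $\cO$. Convexity gives $\nabla\rho\cdot b_N\le-\rho$. On compact subsets of $\cO$, with $p=\nabla\La_N^*(y)$ and $p'=\nabla U(y)$, the bound $\La_N''\le1/4$ gives
\[
\nabla W_N\cdot b_N=-(p-p')\cdot\big(\nabla\La_N(p)-\nabla\La_N(p')\big)\le-4|b_N|^2 .
\]
Take $\chi\in C_c^\infty(\cO)$ equal to $1$ on a neighborhood of $\{\rho=0\}$. Outside this neighborhood $\rho\ge c$, so $\tW_N=\chi W_N+M\rho$ works for a large constant $M$.

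(ii) We have $y_t\in e^{-t}y_0+(1-e^{-t})K_0$. Hence $y_t\in\cO$ for $t>0$, and $\limsup_{t\downarrow0}W(y_t)\le W(y_0)$ by convexity of $\La^*$. Now apply the last display to $W$.

(iii) The critical points of the Morse function $\tW$ are the equilibria. As the level rises, a critical point of index zero creates a component of the sublevel set, and one of index at least two does not change the components \cite[\S3]{Mi}. A saddle $z$ connects the two local components of $\{\tW<\tW(z)\}$ at $z$. One branch starts in each of them, and $\tW$ decreases along the branches. This proves the claim.
\end{proof}

Call a point \emph{ordinary} if it lies in the basin of attraction of a stable equilibrium. Under (R1) the ordinary points form an open set. Its complement is a finite union of stable manifolds of positive codimension, and so is Lebesgue null.

\begin{proposition}\label{generic}
For each $\mu$, the regular potentials for which $0$ and $\bar a$ are ordinary form an open and dense subset of $C^\infty(\B)$.
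\end{proposition}

\begin{proof}
Hyperbolic equilibria, their local unstable manifolds, and attraction to a stable equilibrium all persist under $C^1$-small changes of $b$. This gives openness.

For density, first add a small linear function to $U$. By Sard's theorem we can make all critical points nondegenerate, with $b(0)\ne0$ and $b(\bar a)\ne0$. Adding small bump functions that are constant near the critical points gives (R1). It remains to move finitely many nonconstant orbits into basins, namely the branches and the orbits of $0$ and $\bar a$. By openness we may treat them one at a time.

Let $(y_t)$ be such an orbit. We perturb $U$ in a ball around $y_{1/2}$ on which $\tW(y_1)<\tW<\tW(y_0)$. This affects neither the past of $y_0$ nor the future of points near $y_1$. Take $0\ne\psi_1\perp\dot y_1$ and solve $\dot\psi=-Db(y_t)^{\top}\psi$. Then $\psi_t\perp\dot y_t$ for all $t$. So there is a smooth $\varphi$ supported in the ball with $\nabla\varphi(y_t)=\chi(t)\psi_t$, where $\chi\ge0$ is a nonzero bump function. For the potential $U+s\varphi$, the derivative at $s=0$ of the position at time one, paired with $\psi_1$, equals
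\[
\int_0^1\chi(t)\,\psi_t\cdot\La''(\nabla U(y_t))\,\psi_t\,dt>0 .
\]
Thus finitely many such perturbations, together with time, move $y_1$ by a submersion. Since ordinary points are dense, an arbitrarily small perturbation makes the orbit pass through one.
\end{proof}

\subsection{The route via a minimum spanning tree}

Let $U$ be regular and fix a type $a\in\B$. For an ordinary point $y$ and $x\in[0,1]$, let $\gamma_{y,x}$ be the solution $(y_t,\xi_t)_{t\ge0}$ of \eqref{flow} starting at $(y,x)$. A branch $(y_t)_{t\in\R}$ of a saddle $z$ carries exactly one bounded solution $\xi$, namely
\[
\xi_t=\int_{-\infty}^te^{s-t}q(a,y_s)\,ds .
\]
This gives two curves $\gamma_z^-,\gamma_z^+$ issuing from $(z,q(a,z))$. Each curve defined so far ends at $(m,q(a,m))$ for some stable equilibrium $m$. For such a curve put $\int_\gamma\alpha\,d\xi:=\int\alpha(y_t)\dot\xi_t\,dt$. The integral converges for bounded Borel $\alpha$, because $\dot\xi$ decays exponentially.

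The costs in $\cM$ are distinct, so $\cM$ has a unique minimum spanning tree $\cT$. An edge belongs to $\cT$ exactly when its ends are not joined by cheaper edges. Suppose that $y$ and $y'$ are attracted to the stable equilibria $m$ and $m'$. Let $z_1,\dots,z_n$ be the edges of the path in $\cT$ from $m$ to $m'$, with $n=0$ if $m=m'$. Label the branches so that $\gamma^-_{z_l}$ ends on the side of $m$. The \emph{route} from $(y,x)$ to $(y',x')$ is
\begin{equation}\label{route}
\Gamma:=\gamma_{y,x}+\sum_{l=1}^n\big(\gamma^+_{z_l}-\gamma^-_{z_l}\big)-\gamma_{y',x'},
\end{equation}
where a minus sign means that the curve is traversed backwards. The route does not depend on the game.

\subsection{The convergence of the allocation to the route integral}

We can now state the main result.

\begin{theorem}\label{main}
Let the hypercube carry the weights \eqref{weights} of a regular potential.

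{\rm(i)} There is a constant $C$ such that, for all $N$, all games $v$, all players $i$ and all coalitions $S,T$,
\[
|V_i^S(T)|\le C\max_{R}|\partial_iv(R)| .
\]

{\rm(ii)} For each $N$ take a game $v_N$, a player $i=i_N$ and coalitions $S_N,T_N$. Suppose that
\[
a_i\to a,\qquad \big(Y(S_N),\one_{i\in S_N}\big)\to(y,x),\qquad \big(Y(T_N),\one_{i\in T_N}\big)\to(y',x'),
\]
where $y,y'$ are ordinary, and let $\Gamma$ be the route \eqref{route}. Suppose that $N\partial_iv_N$ is uniformly bounded. Let $\alpha$ be a bounded Borel function such that, on each orbit $(y_t)$ occurring in $\Gamma$ and for almost every $t$,
\begin{equation}\label{marginal}
N\partial_iv_N(R)\to\alpha(y_t)\quad\text{as }N\to\infty\text{ and }Y(R)\to y_t .
\end{equation}
Then
\begin{equation}\label{limit}
N\,V_i^{S_N}(T_N)\longrightarrow\int_\Gamma\alpha\,d\xi .
\end{equation}
In particular \eqref{limit} holds with $\alpha=a\cdot\nabla g$ for $v_N=g\circ Y$ and $g\in C^1$.
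\end{theorem}

So the limiting reward is computed by solving finitely many differential equations in dimension $k+1$. Among games with marginal contributions $O(1/N)$, it depends only on the behavior of the game near the route. This takes the place of the diagonal property.

\begin{remark}
Part (i) fails for general weights. Put weight $1$ on the reflected Gray code, a Hamiltonian path along which player $1$ moves $2^{N-1}$ times, and let the other weights tend to zero. The solution of \eqref{poisson} tends to the sum of $f$ along this path. With suitable marginal contributions $\pm1$, player $1$ receives nearly $2^{N-1}$ at its endpoint.
\end{remark}

\section{Path integrals of a single player within and between basins}\label{sec:proof}

Let $U$ be regular. Fix a player $i$ and a function $F$ on the subsets of $[N]\setminus i$ with $|F|\le1$. Let $f(R,R\cup i)=F(R)$, let $f$ vanish on the edges of the other players, and let $u$ solve \eqref{poisson}. We must bound $\osc u=\max u-\min u$ and compute the differences of $u$. We shall express both through paths of duration at most $2t_N$, where
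\[
t_N:=(\log N)^3,\qquad \ep_N:=N^{-1/3}.
\]
All constants and error terms are uniform in $i$, $F$ and the initial coalition. A quantity is \emph{negligible} if it is $O(N^{-r})$ for every $r$.

Fix $\eta_0>0$ so small that the balls $B(z,2\eta_0)$ around the equilibria are disjoint, that those around stable equilibria lie in their basins, and that the local estimates below hold. For finite $N$ we center the adapted coordinates at $z_N$. Then on $B(z,\eta)$, for small $\eta$,
\begin{equation}\label{linear}
b_N=\operatorname{diag}(\kappa)\,w+O\big((\eta+o(1))|w|\big).
\end{equation}

\subsection{Approximate orbits}

A \emph{quasi-orbit} is a continuous, piecewise $C^1$ curve $(y_t,\xi_t)\in2\B\times[0,1]$, $0\le t\le2t_N$, such that
\[
|\dot y-b_N(y)|+|\dot\xi-q(a_i,y)+\xi|\le C\ep_N .
\]
Let $\gamma=(y_t,\xi_t)$ be one of the curves $\gamma_{y,x}$ or $\gamma_z^\pm$. A sequence of quasi-orbits $(y^N,\xi^N)$ \emph{follows} $\gamma$ with delays $\theta_N\le t_N$ if
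\begin{itemize}
\item $(y^N_{\theta_N+t},\dot\xi^N_{\theta_N+t})\to(y_t,\dot\xi_t)$ locally uniformly in $t$;
\item $\lim_{s\to\infty}\limsup_N\int_{|t-\theta_N|>s}|\dot\xi^N_t|\,dt=0$;
\item for large $N$, $y^N$ avoids $B(m,2\eta_0)$ for every stable $m$ other than the limit of $(y_t)$.
\end{itemize}
On a branch the origin of time may be chosen freely.

\begin{lemma}\label{quasi}
{\rm(i)} Every quasi-orbit satisfies $\int_0^{2t_N}|\dot\xi_t|\,dt\le C$.

{\rm(ii)} Let $K$ be a compact subset of the basin of a stable equilibrium $m$, and let $\eta>0$. There is $s$ such that, for large $N$, every quasi-orbit with $y_0\in K$ has $y_t\in B(m,\eta)$ for $t\ge s$.

{\rm(iii)} If $a_i\to a$ and $(y_0^N,\xi_0^N)\to(y,x)$ with $y$ ordinary, the quasi-orbits follow $\gamma_{y,x}$ with zero delay.

{\rm(iv)} Suppose that $a_i\to a$ and $(y_0^N,\xi_0^N)\to(z,q(a,z))$ for a saddle $z$, and that $y^N$ first reaches $\partial B(z,\eta_0)$ at a time $\theta_N\le t_N$. Then a subsequence follows $\gamma_z^-$ or $\gamma_z^+$ with delays $\theta_N$.
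\end{lemma}

\begin{proof}
Near an equilibrium $z$ put $\Psi=\sum_l\operatorname{sgn}(\kappa_l)|w_l|$. By \eqref{linear}, $\dot\Psi\ge c|w|-C\ep_N$ almost everywhere while the quasi-orbit is in $B(z,\eta_0)$. If it stays there during $[s,s']$, then, since $\ep_Nt_N\to0$,
\begin{equation}\label{sojourn}
\int_s^{s'}\delta_N(y_t)\,dt\le C\delta_N(y_s)+C\delta_N(y_{s'})+o(1).
\end{equation}
Next, $\zeta=q(a_i,y)-\xi$ satisfies $|\dot\zeta+\zeta|\le C\delta_N(y)+C\ep_N$. So on any interval
\begin{equation}\label{variation}
\int_s^{s'}|\dot\xi_t|\,dt\le|\zeta_s|+C\int_s^{s'}\delta_N(y_t)\,dt+o(1).
\end{equation}

(i) Lemma \ref{landscape}(i) gives $\int\delta_N(y_t)^2dt\le C$. Hence the time spent outside the balls $B(z,\eta_0/2)$ is bounded. The speed is bounded too, so only boundedly many sojourns in a ball $B(z,\eta_0)$ reach $B(z,\eta_0/2)$. Applying \eqref{sojourn} to each gives $\int\delta_N(y_t)\,dt\le C$. Now use \eqref{variation}.

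(ii) At $m$ we have $\Psi=-\sum_l|w_l|$, so a quasi-orbit cannot leave a fixed small $\ell^1$-ball in these coordinates. The orbits from $K$ enter such a ball within a bounded time. By Gronwall's inequality so do the quasi-orbits.

(iii) Gronwall's inequality gives local uniform convergence. By (ii), \eqref{sojourn} and \eqref{variation}, the variation of $\xi^N$ after a large time $s$ is small. Also by (ii), $y^N$ stays uniformly close to the closure of the limiting orbit. This closure is a compact subset of one basin, so it misses the balls around the other stable equilibria.

(iv) Gronwall's inequality gives $\theta_N\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifted curves converges to a bounded solution of \eqref{flow} on $\R$. Its orbit lies in $B(z,\eta_0)$ for $t\le0$ and on the boundary at $t=0$, so it is a branch. By \eqref{sojourn} and \eqref{variation}, the variation of $\xi^N$ on $[0,\theta_N-s]$ is at most $C|y_{-s}-z|+o(1)$. After time $\theta_N$ the proof of (iii) applies, by (R2).
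\end{proof}

\subsection{Reaching a well and mixing inside it}

For $y$ in a compact subset of $\cO$, put $p=\nabla\La_N^*(y)$ and
\[
\nu_y(S):=\exp N\big[p\cdot Y(S)-\La_N(p)\big].
\]
Under $\nu_y$ the players join independently with probabilities $\sigma(a_j\cdot p)$, and $Y$ has mean $y$. Hoeffding's inequality gives
\begin{equation}\label{hoeffding}
\nu_y\big(|Y-y|>r_N\big)\le2kN^{-2},\qquad r_N^2:=k(\log N)/N .
\end{equation}
The \emph{well} of a stable equilibrium $m$ is $\{S:Y(S\setminus i)\in B(m,\eta_0)\}$. It is nonempty by \eqref{hoeffding}. Let $\tau\ge0$ be the first time at which $X_t$ is in a well, and let $L$ be the generator of $X$. Every player switches at a rate in $[c,1]$, and $LY=b_N(Y)+O(1/N)$. We regard functions of $y$ as functions of $S$ through $Y$.

The next bound is a version of the logarithmic escape time from an unstable equilibrium (cf.\ \cite{Ki}).

\begin{lemma}\label{hit}
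We have $\max_S\E_S\tau\le C\log N$. Consequently $\E_S\tau^2\le C(\log N)^2$, and $\PP_S(\tau>t_N)$ is negligible.
\end{lemma}

\begin{proof}
At an equilibrium $z$ that is not stable, set
\[
Q_z=\sum_{\kappa_l>0}w_l^2-\epsilon\sum_{\kappa_l<0}w_l^2 .
\]
The support of $\mu$ spans $\R^k$. So, for small fixed $\epsilon>0$, the second order terms of the jumps contribute at least $c/N$ to $LQ_z$. By \eqref{linear}, on a small enough ball around $z$ the first order terms contribute at least $c|w|^2-C|w|/N$. Writing $\Delta$ for the change in one jump, we have on this ball
\[
LQ_z\ge c\,(|w|^2+N^{-1}),\qquad|\Delta Q_z|\le C(|w|N^{-1}+N^{-2}).
\]
Let $\psi(s)=\operatorname{arsinh}(Ns/M)$. Then $\psi'(s)=(s^2+M^2/N^2)^{-1/2}$ and $|\psi''|\le(N/M)\psi'$. For a large constant $M$, the value of $\psi'$ changes by a factor of at most $2$ across a jump. Taylor's formula gives, after increasing $M$,
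\[
L\psi(Q_z)\ge\psi'(Q_z)\Big[c\,(|w|^2+N^{-1})-\frac CM(|w|^2+N^{-2})\Big]\ge c'>0 .
\]
Moreover $|\psi(Q_z)|\le C\log N$ and $|\Delta\psi(Q_z)|\le C$.

Let $\chi_z\ge0$ be a smooth cutoff supported in the ball and equal to $1$ near $z$. The difference $L(\chi_z\psi(Q_z))-\chi_zL\psi(Q_z)$ is $O(\log N)$, and it vanishes unless $\delta_N\ge c$. By Lemma \ref{landscape}, $L\tW_N\le-c\,\delta_N^2+C/N$. Hence for a large constant $M'$ the function
\[
\Phi=\sum_z\chi_z\psi(Q_z)-M'(\log N)\tW_N
\]
satisfies $L\Phi\ge c$ outside the wells. Since $|\Phi|\le C\log N$, Dynkin's formula gives the first claim. The Markov property then gives $\PP_S(\tau>nC\log N)\le2^{-n}$, and the others follow.
\end{proof}

Put $R_t:=X_t\setminus i$, and define from this path
\begin{equation}\label{shadow}
y_t:=Y(R_0)+\int_0^tb_N(Y(R_s))\,ds,\qquad\dot\xi_t=p_i(R_t)-\xi_t .
\end{equation}
We use Bernstein's inequality in the following form \cite[Lemma 2.1]{vdG}. A real martingale $M$ with $M_0=0$, jumps bounded by $J$ and predictable quadratic variation bounded by $V$ satisfies
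\begin{equation}\label{bernstein}
\PP\big(\sup_t|M_t|\ge r\big)\le2\exp\Big(-\frac{r^2}{2(V+Jr)}\Big).
\end{equation}
Up to an error $O(t/N)$, each coordinate of $Y(R_t)-y_t$ on $[0,2t_N]$ is such a martingale, with $J=1/N$ and $V=2t_N/N$. Therefore the event
\[
\cE:=\big\{\tau\le t_N,\ \ |Y(R_t)-y_t|\le\ep_N\text{ for all }t\le2t_N\big\}
\]
has negligible complement. It depends only on $(R_t)$. On $\cE$ the curve \eqref{shadow} is a quasi-orbit, for every choice of $\xi_0\in[0,1]$.

For Curie--Weiss models, mixing and coupling inside a well were studied in \cite{LLP,BBI2}. The following proof uses instead the idea of forcing two copies together at a bounded cost in entropy; see \cite{BKS}.

\begin{lemma}\label{mix}
Let $K$ be a compact subset of the basin of a stable equilibrium $m$. If $Y(S),Y(S')\in K$, the total variation distance between the laws of $X_{t_N}$ under $\PP_S$ and $\PP_{S'}$ is negligible.
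\end{lemma}

\begin{proof}
We may assume $K\supset B(m,\eta_0)$. By Lemma \ref{quasi}(ii), outside a negligible event $Y(X_t)\in B(m,\eta_0)$ from some bounded time until $2t_N$. On this ball $L|w|^2\le-c|w|^2+C/N$, and $L|w|^2\le C$ everywhere. Thus
\[
\E|Y(X_t)-m_N|^2\le C/N\quad\text{for }C_1\log N\le t\le2t_N .
\]
Run the two copies with the same clocks and optimally coupled choices, and let $D_t$ be the number of players on which they differ. For these $t$, \eqref{pj} gives
\[
\frac d{dt}\E D_t=-\E D_t+\sum_j\E|p_j(X_t)-p_j(X_t')|\le-\E D_t+C\sqrt N .
\]
So at time $t_1=(C_1+1)\log N$ we have $D_{t_1}\le C\sqrt N$ with probability at least $1/2$.

Now consider two initial coalitions that differ on $D\le C\sqrt N$ players. The \emph{record} of a path is the list of revision times, revising players and choices. If one record is applied to both coalitions, they differ at time $t$ only on those $D_t'$ of the $D$ players who have not yet revised. Then all choice probabilities differ by at most $CD_t'/N$, and they lie in $[c,1-c]$. Since $\E(D'_t)^2\le D^2e^{-t}$, the relative entropy of the two laws of the record up to time $t_2=2\log N$ is at most
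\[
C\int_0^{t_2}N\,\E(D_t'/N)^2\,dt\le CD^2/N\le C .
\]
Two laws with relative entropy $H$ have total variation distance at most $1-\frac12e^{-H}$ \cite[Lemma 2.6]{Ts}. So the records can be coupled to agree with probability at least $c$. Except with probability $1/N$ every player has revised by time $t_2$, and then the record determines $X_{t_2}$.

Thus two copies started in $K$ can be made to meet by time $t_1+t_2$ with probability at least $c$. Both are in $K$ again at that time, outside a negligible event. There is time for $c(\log N)^2$ such attempts before $t_N$.
\end{proof}

Let $\cI_t$ be the sum of $f$ over the jumps of $X$ up to time $t$. By \eqref{poisson}, $u(X_t)-\cI_t$ is a martingale. For each stable $m$ choose $S_m$ in its well, and set
\[
\bar u_m:=\E_{S_m}u(X_{t_N}),\qquad\cI:=\cI_{\tau+t_N}.
\]
Let $\bar u$ be the random variable that equals $\bar u_m$ when $X_\tau$ is in the well of $m$. Lemma \ref{mix} and the strong Markov property give
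\begin{equation}\label{restart}
\E\big[\bar u-\cI\,\big|\,(X_t)_{t\le\tau}\big]=u(X_\tau)-\cI_\tau+o(1)\osc u ,
\end{equation}
with a deterministic bound on the error. In particular, for every $S$,
\begin{equation}\label{basin}
u(S)=\E_S[\bar u-\cI]+o(1)\osc u .
\end{equation}

\subsection{Removing the player}

Player $i$ switches many times before $\tau+t_N$, and nearly all of these moves cancel on average. To see the cancellation we remove her influence on the others.

Let $\PP^0$ be the law of the process in which each $j\ne i$ uses $p_j(R_t)$ in place of $p_j(X_t)$. Under $\PP^0$ the path $(R_t)$ is Markov, and its law $\PP^0_R$ depends only on $R=R_0$. With $\xi$ as in \eqref{shadow} and $\xi_0=x\in[0,1]$, define
\[
\cJ^x:=\int_0^{\tau+t_N}F(R_t)\,\dot\xi_t\,dt .
\]
This is an affine function of $x$. By Lemma \ref{quasi}(i), $|\cJ^x|\le C$ on $\cE$.

\begin{lemma}\label{cavity}
Let $R=S\setminus i$ and $x=\one_{i\in S}$, and let the event $\cA$ be determined by $(R_t)_{t\le\tau}$. Up to negligible errors,
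\[
\PP_S(\cA)=(1+o(1))\,\PP^0_R(\cA\cap\cE),\qquad
\E_S[\cI;\cA]=\E^0_R\big[\cJ^x+o(1);\,\cA\cap\cE\big].
\]
\end{lemma}

\begin{proof}
The sum $\cI$ is bounded in absolute value by the number of rings of $i$'s clock up to time $\tau+t_N$. So $\E\cI^2\le Ct_N^2$ by Lemma \ref{hit}, and on the left sides we may replace $\cA$ by $\cA\cap\cE$. On $\cE$ we have $|\cI|\le n$, where $n$ is the Poisson number of these rings in $[0,2t_N]$.

Consider the logarithm of the density of $\PP_S$ with respect to $\PP^0_S$ on records up to time $2t_N$. Each revision adds a term $O(1/N)$, whose conditional mean is $O(N^{-2})$ under either law. Revisions occur at rate $N$. By \eqref{bernstein}, the logarithm lies in $[-\ep_N,\ep_N]$ outside an event that is negligible for both laws. Hence any function $H$ of the record with $|H|\le1+n$ satisfies
\[
|\E_SH-\E_S^0H|\le2\ep_N\E_S^0|H|+\text{negligible}.
\]
Taking $H=\one_{\cA\cap\cE}$ gives the first claim.

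Next take $H=\cI\one_{\cA\cap\cE}$. Under $\PP^0$ the number $n$ is independent of $(R_t)$, so $\E^0|H|\le2t_N\PP^0(\cA\cap\cE)$, and $\ep_Nt_N\to0$. Given the whole path $(R_t)$, the membership of $i$ is a two-state chain that enters at rate $p_i(R_t)$ and leaves at rate $1-p_i(R_t)$. Its mean is $\xi_t$, and its expected net rate of entry is $p_i(R_t)-\xi_t=\dot\xi_t$. Therefore $\E^0[\cI\mid(R_t)]=\cJ^x$.
\end{proof}

\subsection{Crossing a saddle}\label{sec:saddle}

It remains to compare the numbers $\bar u_m$. Let $z$ be an edge of $\cT$, let $\gamma_z^\pm$ end at $m^\pm$, and put $\ell=W(z)$.

Let $D^-$ be the set of points whose orbit enters the component of $\{\tW<\ell\}$ containing $m^-$. Let $D^+$ be the set of points whose orbit enters another component. These sets are open and disjoint. Since $z\in\cT$, Lemma \ref{landscape}(iii) gives $m^+\in D^+$.

Let $A^-$ be the union of the wells of the stable equilibria in $D^-$, and let $A^+$ be the union of all other wells. With $\langle f_1,f_2\rangle_\la$ the sum of $\la f_1f_2$ over the edges, define
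\[
h(S):=\PP_S(X_\tau\in A^+),\qquad\capa:=\langle\dd h,\dd h\rangle_\la .
\]

\begin{lemma}\label{capacity}
We have $\capa\ge N^{-C}e^{-NW_N(z_N)}$.
\end{lemma}

\begin{proof}
Translate the closure of the two branches of $z$ by $z_N-z$. This is a curve of bounded length in a fixed compact subset of $\cO$. On it
\begin{equation}\label{below}
W_N(y)\le W_N(z_N)-c|y-z_N|^2,\qquad|\nabla W_N(y)|\le C|y-z_N| .
\end{equation}
The first bound holds near $z_N$ by tangency to the $w_1$-axis, and elsewhere because $W<\ell$ on the branches and at $m^\pm$.

By \eqref{hoeffding}, $\nu_y(h)$ is $o(1)$ at one end of the curve and $1-o(1)$ at the other. Its derivative in arc length is at most $C\sum_j\nu_y(|\partial_jh|)$. So this sum is at least $c$ at some point $y$ of the curve. Since $|\partial_jh|\le1$, \eqref{hoeffding} and the Cauchy--Schwarz inequality yield
\[
\sum_j\nu_y\big((\partial_jh)^2;\ |Y-y|\le r_N\big)\ge c/N .
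\]
If $|Y(S)-y|\le r_N$, then by Taylor's formula and \eqref{below},
\begin{align*}
\frac1N\log\frac{\pi(S)}{\nu_y(S)}
&=-W_N(y)-\nabla W_N(y)\cdot(Y(S)-y)+O(r_N^2)\\
&\ge-W_N(z_N)+c|y-z_N|^2-C|y-z_N|r_N-Cr_N^2\\
&\ge-W_N(z_N)-C'r_N^2 .
\end{align*}
Finally $\la(S,T)\ge c\,\pi(S)$ for $T\sim S$, and $Nr_N^2=k\log N$.
\end{proof}

We now separate $A^-$ from $A^+$ by a cut of comparable weight that ignores player $i$. For $\cH\subset\R^k$, let $\Sigma(\cH)$ be the set of ordered adjacent pairs $(S,T)$ with $Y(S\setminus i)\in\cH$ and $Y(T\setminus i)\notin\cH$.

\begin{lemma}\label{cut}
There is a set $\cH=\cH_N$ that contains the balls defining $A^-$, misses those defining $A^+$, and has the following properties.

{\rm(i)} The total weight of $\Sigma=\Sigma(\cH)$ is at most $N^C\capa$.

{\rm(ii)} For each fixed $\eta>0$, the edges of $\Sigma$ with $|Y(S\setminus i)-z|\ge\eta$ have total weight at most $e^{-c(\eta)N}\capa$ for large $N$.
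\end{lemma}

\begin{proof}
The set $K=\{W\le\ell\}$ is compact. By (R1) and Lemma \ref{landscape}(ii), every point of $K\setminus\{z\}$ flows to an equilibrium of value less than $\ell$. So $K\setminus\{z\}$ is the disjoint union of the relatively open sets $K^\pm=K\cap D^\pm$.

By the Morse lemma, $K\setminus\{z\}$ has two components in a suitable neighborhood of $z$. Each contains the beginning of one branch, and by \eqref{adapted} they lie strictly on opposite sides of the hyperplane through $z$ parallel to $\{w_1=0\}$. Hence one lies in $K^-$ and the other in $K^+$. Orient $w_1$ so that $K^-$ is on the negative side. Let $O$ be a small open ball around $z$ whose closure lies in this neighborhood and in $B(z,\eta_0)$.

Let $Z^\pm$ be the union of $K^\pm\setminus O$ and the balls defining $A^\pm$. These are disjoint compact sets. For $0<r<\dist(Z^-,Z^+)$ put
\[
\cH:=\{y\notin O:\dist(y,Z^-)<r\}\ \cup\ \{y\in O:w_1<0\},
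\]
with $w$ centered at $z_N$. This set separates the balls as required. Each point of $K^-$ has a neighborhood contained in $\cH$ for large $N$, and each point of $K^+$ has one disjoint from $\cH$. This includes the points on $\partial O$, near which the two rules defining $\cH$ agree.

For any $p,y$ and $s>0$, the identity $\sum_Se^{Np\cdot Y(S)}=e^{N\La_N(p)}$ gives
\begin{equation}\label{chernoff}
\sum_{|Y(S)-y|\le s}\pi(S)\le\exp N\big[\La_N(p)-p\cdot y+U(y)+(|p|+C)s\big].
\end{equation}
Also $\la(S)\le N\pi(S)$.

For the edges in (ii), the points $Y(S\setminus i)$ lie, for large $N$, in a fixed compact set disjoint from $K$. At each point $y$ of that set we can choose $p$ and $s$ so that the bracket in \eqref{chernoff} has a limit less than $-\ell$. A finite cover bounds the weight of these edges by $e^{-N(\ell+c)}$. Since $W_N(z_N)\to\ell$, Lemma \ref{capacity} gives (ii).

Take $\eta$ smaller than the radius of $O$. The remaining edges start in the part of $O$ where $|w_1|\le C/N$. There $W_N\ge W_N(z_N)-C/N^2$, by \eqref{adapted}. Cover this part by $CN^k$ balls of radius $1/N$, and apply \eqref{chernoff} with $p=\nabla\La_N^*(y)$. The weight is at most $CN^{k+1}e^{-NW_N(z_N)}$, and (i) follows from Lemma \ref{capacity}.
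\end{proof}

We next recall the representation of the current by reactive paths \cite{MSV}. Consider the paths $S_0,\dots,S_n$ with $S_0\in A^-$, $S_n\in A^+$, and no other vertex in a well. Give such a path the weight
\[
\prod_{0\le l<n}\la(S_l,S_{l+1})\Big/\prod_{0<l<n}\la(S_l).
\]
If we cut it at a step $S\to T$, its weight factors as $\la(S,T)$ times the probability of the reversed first part under $\PP_S$ times the probability of the second part under $\PP_T$. So the weighted number of steps $S\to T$ is $(1-h(S))\la(S,T)h(T)$. Subtracting the steps $T\to S$ leaves $\la(S,T)\,\dd h(S,T)$. Hence the weighted sum of the path integrals of any edge flow $f_1$ is $\langle f_1,\dd h\rangle_\la$. Taking $f_1=\dd h$ shows that the total weight is $\capa$. Taking $f_1=f-\dd u$ gives zero, by \eqref{poisson}.

Cut each path at its first step in $\Sigma$. Define the events
\[
\cA^-:=\{Y(R_t)\in\cH\text{ for all }t\le\tau\},\qquad\cA^+:=\{X_\tau\in A^+\},
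\]
which are determined by $(R_t)_{t\le\tau}$. The factorization shows that
\begin{equation}\label{reactive}
\QQ:=\frac1{\capa}\sum_{(S,T)\in\Sigma}\la(S,T)\ \PP_S(\,\cdot\cap\cA^-)\otimes\PP_T(\,\cdot\cap\cA^+)
\end{equation}
is a probability measure on pairs of paths. We mark the quantities belonging to the first and second path by the subscripts $-$ and $+$. The flow $f$ vanishes on $\Sigma$, because player $i$ does not move there. So the vanishing for $f-\dd u$ says that $u(X_\tau)-\cI_\tau$ has the same $\QQ$-mean for both paths. By \eqref{restart},
\begin{equation}\label{balance}
\QQ[\bar u_+-\bar u_-]=\QQ[\cI_+-\cI_-]+o(1)\osc u .
\end{equation}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Keep the notation of Section \ref{sec:saddle}. By Lemma \ref{cut}(ii), we can choose $\eta_N\to0$ so slowly that the edges with $|Y(S\setminus i)-z|\ge\eta_N$ carry a negligible multiple of $\capa$. Since $\E|\cI|\le Ct_N$, we may discard them from \eqref{reactive}.

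The other edges come in pairs $(R,R')$ and $(R\cup i,R'\cup i)$. Let $\bar\la$ be the total weight of a pair, and let $\bar x$ be the fraction carried by its second edge. Both $\pi(R\cup i)/\pi(R)$ and $\pi(R'\cup i)/\pi(R')$ equal $e^{a_i\cdot\nabla U(z)}+o(1)$. Hence
\begin{equation}\label{start}
\bar x=q(a_i,z)+o(1).
\end{equation}
Define
\[
\QQ^0:=\frac1{\capa}\sum_{\text{pairs}}\bar\la\ \PP^0_R(\,\cdot\cap\cA^-\cap\cE)\otimes\PP^0_{R'}(\,\cdot\cap\cA^+\cap\cE).
\]
Apply Lemma \ref{cavity} to both factors in \eqref{reactive}. By Lemma \ref{cut}(i), the negligible errors remain negligible after summation. Since $\cJ^x$ is bounded on $\cE$ and affine in $x$, we find that $\QQ^0$ has mass $1+o(1)$ and
\[
\QQ[\cI_+-\cI_-]=\QQ^0\big[\cJ_+^{\bar x}-\cJ_-^{\bar x}\big]+o(1).
\]

Take any sequence of paths in $\cA^\pm\cap\cE$ that start at the retained edges, and pass to a subsequence along which $a_i$ converges, say to $a$. By \eqref{start}, their quasi-orbits \eqref{shadow} with $\xi_0=\bar x$ satisfy the hypotheses of Lemma \ref{quasi}(iv), with $\theta_N\le\tau$. So a further subsequence follows one of the two branches, and can only enter the well at the end of that branch. The well of $m^-$ lies in $A^-$ and that of $m^+$ lies in $A^+$. Hence the branch is $\gamma_z^\pm$. In particular, for large $N$ we have $\bar u=\bar u_{m^\pm}$ on $\cA^\pm\cap\cE$. Both paths lie in $\cE$ with $\QQ$-probability $1-o(1)$, again by Lemma \ref{cut}(i). Thus \eqref{balance} becomes
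\begin{equation}\label{edge}
\bar u_{m^+}-\bar u_{m^-}=\QQ^0\big[\cJ_+^{\bar x}-\cJ_-^{\bar x}\big]+o(1)+o(1)\osc u .
\end{equation}

(i) The first term on the right of \eqref{edge} is bounded. Since $\cT$ is a spanning tree, any two of the numbers $\bar u_m$ differ by at most $C+o(1)\osc u$. Lemma \ref{cavity}, applied to the sure event, gives $|\E_S\cI|\le C$ for every $S$. So \eqref{basin} yields
\[
\osc u\le C+o(1)\osc u .
\]
Hence $\osc u\le C$ for large $N$, and for the finitely many other $N$ after enlarging $C$. Theorem \ref{thm:lim} and linearity give (i).

(ii) After multiplying the games by a constant, we may take $F=N\partial_iv_N$. Suppose that the quasi-orbits of a sequence of paths in $\cE$ follow a piece $\gamma$ of $\Gamma$, with delays $\theta_N\le\tau$. Then $Y(R_{\theta_N+t})\to y_t$, so \eqref{marginal} gives $F(R_{\theta_N+t})\to\alpha(y_t)$ for almost every $t$. Dominated convergence on $|t|\le s$, and the small variation of $\xi$ outside this interval, give
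\begin{equation}\label{Jlimit}
\cJ^{\xi_0}\longrightarrow\int_\gamma\alpha\,d\xi .
\end{equation}

We showed above that every sequence of paths in $\cA^\pm\cap\cE$ starting at the retained edges has a subsequence that follows $\gamma_z^\pm$. So \eqref{Jlimit} holds uniformly over these paths. By (i) and \eqref{edge}, for each saddle $z$ on the route,
\[
\bar u_{m^+}-\bar u_{m^-}\longrightarrow\int_{\gamma_z^+}\alpha\,d\xi-\int_{\gamma_z^-}\alpha\,d\xi .
\]
By Lemma \ref{quasi}(iii), every sequence of paths in $\cE$ starting at $S_N$ follows $\gamma_{y,x}$, and enters the well of the equilibrium $m$ that attracts $y$. The same holds for $T_N$, $\gamma_{y',x'}$ and $m'$. So \eqref{basin}, Lemma \ref{cavity} and \eqref{Jlimit} give
\[
\bar u_m-u(S_N)\to\int_{\gamma_{y,x}}\alpha\,d\xi,\qquad
u(T_N)-\bar u_{m'}\to-\int_{\gamma_{y',x'}}\alpha\,d\xi .
\]
Adding these limits along the path in $\cT$ from $m$ to $m'$, we get $u(T_N)-u(S_N)\to\int_\Gamma\alpha\,d\xi$. By Theorem \ref{thm:lim} this is \eqref{limit}.
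\end{proof}

\section{Examples, on and off the diagonal}\label{sec:ex}

In all the examples the process starts at the empty coalition. We first check the theorem against the classical formula.

\begin{example}[Constant weights]
If $U=0$, then $\la\equiv1/2$, the only equilibrium is $m=\bar a/2$, and all orbits are straight. For $v_N=g\circ Y$ with $g\in C^1$, Theorem \ref{main} gives
\[
NV_i(T_N)\to\frac12\int_0^1a\cdot\nabla g(sm)\,ds+\Big(x'-\frac12\Big)\int_0^1a\cdot\nabla g\big(m+s(y'-m)\big)\,ds .
\]
At the grand coalition $x'=1$ and $y'=\bar a$, and the two segments form the diagonal of \eqref{diagonal}. For a partial coalition the route turns at the midpoint. Members and nonmembers of the same type receive opposite amounts for the second segment.
\end{example}

\begin{example}[Glove market with two communities]\label{glove}
Let the types be the unit vectors $e_1,e_2\in\R^2$, with limiting proportions $\beta_1,\beta_2>0$. Put $s_l=y_l/\beta_l$, the participation rate of community $l$. Suppose that the players imitate their own community and have a mild preference for joining:
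\[
U=\sum_{l=1,2}\beta_l\big[J(s_l-\tfrac12)^2+s_l\big],\qquad\dot s_l=\sigma\big(J(2s_l-1)+1\big)-s_l .
\]
Then $W=\beta_1\omega(s_1)+\beta_2\omega(s_2)$, where
\[
\omega(s)=s\log s+(1-s)\log(1-s)-J(s-\tfrac12)^2-s .
\]
For large $J$, the function $\omega$ has three nondegenerate critical points $s_-<s_0<s_+$. As $J\to\infty$ we have $s_-\to0$, $s_+\to1$, $\omega(s_-)-\omega(s_+)\to1$ and $\omega(s_0)-\omega(s_-)\to\infty$. The branches are parallel to the axes, and $\cM$ is a cycle of length four.

Take $\beta_1=1/3$ and $\beta_2=2/3$. For large $J$ the nine critical values are distinct, so $U$ is regular. The tree $\cT$ omits the highest saddle $(s_-,s_0)$. The route to the grand coalition is the polygon
\[
(0,0)\to(s_-,s_-)\to(s_+,s_-)\to(s_+,s_+)\to(1,1),
\]
and $\xi=s_l$ along it for a player of community $l$.

Let community $1$ hold left gloves and community $2$ right gloves, so that $g=\min(y_1,y_2)$. The orbits in the route meet the line $y_1=y_2$ at only three times. So \eqref{marginal} holds with $\alpha=\one_{y_l<y_{3-l}}$, and
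\[
NV_i([N])\to
\begin{cases}
1-s_++2s_-&\text{in community }1,\\
s_+/2-s_-&\text{in community }2.
\end{cases}
\]
The corresponding limits of the Shapley value are $1$ and $0$, so the scarce side takes everything. Here the limits tend to $0$ and $1/2$ as $J\to\infty$, so the abundant side takes almost everything. The smaller community has the lower barrier and joins first, at a stage when its gloves add little value.
\end{example}

\begin{example}[A jump in the rewards]
In the same model fix a large $J$, and take the smooth game $g=y_1y_2$. The potential is regular when $\beta_1$ is close to, but different from, $1/2$. The smaller community again joins first. For a player of community $1$,
\[
NV_i([N])\to\beta_2\int_\Gamma s_2\,ds_1=
\begin{cases}
\frac12\beta_2\big[1-(s_+-s_-)^2\big]&\text{if }\beta_1<\beta_2,\\[2pt]
\frac12\beta_2\big[1+(s_+-s_-)^2\big]&\text{if }\beta_1>\beta_2.
\end{cases}
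\]
An arbitrarily small change in the model transfers almost the whole surplus. In particular the limit has no continuous extension across the ties excluded by (R1).
\end{example}

\begin{example}[Negative rewards in a monotone game]
Let $\beta_1=\beta_2=1/2$ and $U=\frac12(Hs_2-s_1s_2)$. Then $W$ is strictly convex, so $U$ is regular, and
\[
\dot s_1=\sigma(-s_2)-s_1,\qquad\dot s_2=\sigma(H-s_1)-s_2 .
\]
For $H=\infty$ the orbit of the origin has $s_2=1-e^{-t}$, and the derivative of $e^t(s_1-\sigma(-1))$ is bounded below by a positive constant. So $s_1$ overshoots its limit $\sigma(-1)$, and $\dot s_1<0$ at some time $t_0$. This persists for large finite $H$. The orbit of $(1,1)$ has $s_2\ge\sigma(H-1)$, so it stays away from the point reached at $t_0$.

Let $\varphi\ge0$ be a smooth bump function at that point, with support so small that it meets the route only where $s_1$ decreases. For a large constant $M$ the game with
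\[
g(y)=\int_0^{y_1}\varphi(t,y_2)\,dt+My_2
\]
is monotone. Yet in community $1$ we have $NV_i([N])\to\int_\Gamma\varphi\,ds_1<0$. Half of the population is charged at the grand coalition, although no player ever lowers the value of a coalition.
\end{example}

\section{Conclusion}

We studied the allocation of \cite{ST,Lim1} for a large population whose coalitions form by logit choice under a regular mean field potential. In Theorem \ref{main} the expected path integral on the hypercube reduces to an integral along a single curve, built from orbits of the logit dynamic and a minimum spanning tree of its saddles. For constant weights and the grand coalition this curve is the Aumann--Shapley diagonal. With interaction, Section \ref{sec:ex} shows that the rewards can be governed by the order in which groups pass their tipping points, and that neither continuity in the weights nor positivity need survive. The limit formula does not cover degenerate or tied critical points, saddle connections, or endpoints on basin boundaries. Choice rules other than logit, and type spaces of growing dimension, also remain open.

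\end{document}
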